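\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\bx}{\bar x}
\newcommand{\eps}{\varepsilon}
\newcommand{\sr}{\mathrm{sr}}
\newcommand{\ir}{\mathrm{ir}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Regularity Thresholds for Subtransversality and Projection Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much regularity two closed sets must have for the sufficient dual conditions for subtransversality of Kruger, Luke and Thao to be necessary. The resulting estimates are sharp. They give dual characterizations of subtransversality for super-regular sets, and for arbitrary semialgebraic sets at generic points of their intersection. When one set is convex, we also find the exact threshold for local linear convergence at a rate independent of the dimension. On one side of it alternating projections has such a rate. On the other side every method based on projections, even a randomized one, needs exponentially many projections per digit of accuracy.
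\end{abstract}

{\small\noindent\textbf{2020 Mathematics Subject Classification:} Primary 49J53, 65K10; Secondary 49J52, 68Q17, 90C26.}

\section{Introduction}

For the feasibility problem
\[
\text{find } x\in C:=A\cap B,
\]
with $A$ and $B$ closed subsets of a Euclidean space $\E$, first-order information consists of projections onto the two sets. The local analysis of methods using this information involves two numbers. The \emph{subtransversality} constant $\alpha$ measures how quickly the sets separate away from $C$. The \emph{elemental subregularity} constant $\eps$ measures how far each set is from being star-shaped about the points of $C$. This paper is about the balance between them.

Kruger, Luke and Thao \cite[Theorems 1, 3 and 4]{KLT} gave metric characterizations of subtransversality together with sufficient dual conditions. They asked for necessary dual conditions, and for necessary conditions for local linear convergence of first-order methods. For convex sets, dual conditions of their type have since been shown to be necessary (Kruger, Luke and Thao \cite{KLT17}, Kruger \cite{Kru18}). For general sets their refinements are equivalent to \emph{intrinsic transversality} (Thao, Bui, Cuong and Verhaegen \cite{TBCV}), which is strictly stronger than subtransversality (Drusvyatskiy, Ioffe and Lewis \cite{DIL}). Related work includes criteria for subsmooth sets in terms of normals to $C$ (Zheng and Ng \cite{ZN}), primal characterizations (Apostolov, Bivas and Ribarska \cite{ABR}), and characterizations of intrinsic transversality of manifolds (Yang, Gao and Yuan \cite{YGY}).

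On the algorithmic side, subtransversality is necessary for several forms of linear convergence of alternating projections (Luke, Teboulle and Thao \cite{LTT}). It is sufficient when $\eps$ is of order $\alpha^2$ (Hesse and Luke \cite{HL}; see also Dao and Phan \cite{DP}). We show that the right comparison, for both questions, is between $\eps$ and $\alpha$ itself.

Section~\ref{S2} collects the known notions and results that we need. Section~\ref{S3} treats individual sets. In Section~\ref{S4} we prove, for arbitrary closed sets, the sharp estimate
\[
\arcsin\sr_\Sigma-\arcsin\eps\ \le\ \arcsin\ir\ \le\ \arcsin\sr_\Sigma ,
\]
where $\sr_\Sigma$ is a metric constant of subtransversality and $\ir$ is the constant of intrinsic transversality (Theorem~\ref{t:dual}). The dual conditions of \cite[Theorem 4(ii), (iii)]{KLT} hold whenever $\sr_\Sigma>\eps$, and they can fail when $\sr_\Sigma=\eps$.

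Section~\ref{S5} shows that the obstruction affects all projection methods (Theorem~\ref{t:rate}). Let $B$ be convex and $\alpha\,d(a,C)\le d(a,B)$ for $a\in A$ near the reference point. The best worst-case linear rate in $\R^n$ is bounded away from $1$ if $\alpha>\min\{\eps,1/\sqrt2\}$, and it is $1-e^{-\Theta(n)}$ if $\alpha<\min\{\eps,1/\sqrt2\}$. To our knowledge both thresholds are new.

\subsection{Notation and basic definitions}

Throughout, $A,B\subset\E$ are closed, $C=A\cap B$ and $\bx\in C$. We write $\B_\delta(x)$ for the open ball, $d(x,A)$ for the distance, $P_A(x)$ for the set of nearest points, and $[t]_+$ for $\max\{t,0\}$. The Fr\'echet and limiting normal cones are $N^F_A(a)$ and $N_A(a)$; see \cite{RW}. A Fr\'echet normal has nonpositive inner product with every tangent vector, and limiting normals are limits of Fr\'echet normals at nearby points. The one-sided directional derivative is $f'(z;v)$. Whenever distinct points $a\in A$ and $b\in B$ are under consideration,
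\[
u:=\frac{b-a}{\|b-a\|}.
\]

\section{Regularity notions and known results}\label{S2}

\subsection{Regularity of sets and of pairs of sets}

\begin{definition}[subregularity of a set \cite{HL}]\label{d:sub}
The set $A$ is \emph{$(\eps,\delta)$-subregular relative to $C$} at $\bx$ if
\begin{equation}\label{e:sub}
\ip{v}{c-a}\le\eps\|v\|\|c-a\|\quad\text{for all }a\in A\cap\B_\delta(\bx),\ c\in C\cap\B_\delta(\bx),\ v\in N_A(a).
\end{equation}
The \emph{modulus} $\eps_A\in[0,1]$ is the infimum of the $\eps\ge0$ for which this holds with some $\delta>0$. The modulus $\eps_B$ is defined in the same way.
\end{definition}

This is a case of elemental subregularity in the sense of \cite{KLT}. By a passage to the limit, it suffices to check \eqref{e:sub} for Fr\'echet normals.

\begin{definition}[regularities of pairs]\label{d:pairs}\leavevmode
\begin{enumerate}[(i)]
\item \cite[Theorem 1(ii)]{KLT} The pair $\{A,B\}$ is \emph{subtransversal} at $\bx$ if, for some $\alpha>0$,
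\[
\alpha\,d(x,C)\le\max\{d(x,A),d(x,B)\}\quad\text{for all $x$ near }\bx .
\]
The supremum of the admissible $\alpha\ge0$ is denoted by $\sr$.
\item \cite[Theorem 3(ii)]{KLT} The constant $\sr[G]$ is the supremum of the $\alpha\ge0$ such that
\[
\alpha\min_{c\in C}\sqrt{\|a-c\|^2+\|b-c\|^2}\le\|a-b\|\quad\text{for all $a\in A$, $b\in B$ near }\bx .
\]
It is the constant of metric subregularity of the mapping $G(a,b)=a-b$ on $A\times B$.
\item \cite[Section 3]{DIL} The pair is \emph{intrinsically transversal} at $\bx$, with constant $\kappa\in(0,1]$, if
\begin{equation}\label{e:it}
\max\{d(u,N_A(a)),\,d(-u,N_B(b))\}\ge\kappa
\end{equation}
for all $a\in A\setminus B$ and $b\in B\setminus A$ near $\bx$.
\item \cite[Theorem 4(ii)]{KLT} The pair satisfies \emph{condition} (D) at $\bx$ if there are $\alpha,\delta>0$ such that $\|v_1+v_2\|>\alpha$ whenever $x\in\B_\delta(\bx)$, the points $a\in A$ and $b\in B$ lie in $\B_\delta(x)\setminus\{x\}$, and $v_1\in N^F_A(a)$, $v_2\in N^F_B(b)$ are nonzero vectors with
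\[
\|v_1\|+\|v_2\|=1,\qquad \frac{\ip{v_1}{x-a}}{\|v_1\|\|x-a\|}>1-\delta,\qquad \frac{\ip{v_2}{x-b}}{\|v_2\|\|x-b\|}>1-\delta .
\]
\end{enumerate}
\end{definition}

\subsection{Known relations and convergence results}

\begin{proposition}[known results]\label{p:known}\leavevmode
\begin{enumerate}[\rm(i)]
\item {\rm\cite[Theorem 1(iii)]{KLT}} Subtransversality at $\bx$ holds if and only if, for some $\alpha>0$, one has $\alpha\,d(a,C)\le d(a,B)$ for all $a\in A$ near $\bx$.
\item {\rm\cite[Theorem 3(ii)]{KLT}} $\sqrt{2/(1+\sr^{-2})}\le\sr[G]\le2/[\sr^{-1}-1]_+$.
\item {\rm\cite[Theorem 4(ii), (iii)]{KLT}} Condition {\rm(D)} and intrinsic transversality each imply subtransversality.
\item {\rm\cite[Theorem 6.1]{DIL}} Suppose that the pair is intrinsically transversal at $\bx$ with constant $\kappa$, and let $0<\kappa'<\kappa$. Then alternating projections started near $\bx$ converges to a point of $C$ with R-linear rate $1-\kappa'^2$.
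\end{enumerate}
\end{proposition}

The analysis of Hesse and Luke \cite{HL} starts from subtransversality instead. It gives contraction factors of the form $(1+2\eps+2\eps^2-\lambda^2)^{1/2}$, with $\lambda$ of the order of $\sr$. This is the source of the requirement $\eps=O(\sr^2)$.

\section{The modulus of elemental subregularity}\label{S3}

Below, \emph{definable} means definable in a fixed o-minimal structure on the real field \cite{vdDM}. Semialgebraic sets are the main example.

\begin{proposition}[properties of the modulus]\label{p:mod}\leavevmode
\begin{enumerate}[\rm(i)]
\item If $A$ is super-regular at $\bx$, in particular if it is convex, prox-regular or a $\mathcal C^1$ manifold, then $\eps_A=0$.
\item If $A$ and $B$ are definable, there is a relatively open dense definable set $C_0\subset C$, with $\dim(C\setminus C_0)<\dim C$, at every point of which $\eps_A=\eps_B=0$.
\item If \eqref{e:sub} holds with $\eps\in[0,1]$, then $d(z,A)\le\eps\|z-a\|$ for all $a\in A\cap\B_{\delta/2}(\bx)$, $c\in C\cap\B_{\delta/2}(\bx)$ and $z\in[a,c]$.
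\end{enumerate}
\end{proposition}

\begin{proof}
(i). Super-regularity means that, for every $\eps>0$, \eqref{e:sub} holds for some $\delta$ with $A$ in place of $C$ \cite[Proposition 4.4]{LLM}.

(ii). Take a Whitney stratification of $\E$ into finitely many definable $\mathcal C^1$ manifolds such that $A$ and $B$ are unions of strata \cite{vdDM,Loi}. It has the following property. If $S$ and $S_0$ are strata, and $a_k\in S$ and $c_k\in S_0\setminus\{a_k\}$ converge to the same point of $S_0$, then the distance from $(c_k-a_k)/\|c_k-a_k\|$ to the tangent space $T_S(a_k)$ tends to zero. For $S\ne S_0$ this is Whitney's condition (b). For $S=S_0$ it follows from smoothness.

Let $C_0$ be the complement in $C$ of the union of the frontiers $\overline S\setminus S$ of the strata $S\subset C$. These are the points near which $C$ coincides with a single stratum, so $C_0$ is open in $C$. The inequality $\dim(\overline S\setminus S)<\dim S$ gives the dimension bound. It also gives density: if an open set $U$ meets $C$, and $S\subset C$ has the largest dimension among the strata of $C$ meeting $U$, then the frontiers cannot cover $S\cap U$.

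Let $\bx\in C_0$ lie in the stratum $S_0$. Consider $a_k\in A$ and $c_k\in C\setminus\{a_k\}$ tending to $\bx$, and unit vectors $v_k\in N^F_A(a_k)$. Eventually $c_k\in S_0$. Along any subsequence on which $a_k$ stays in one stratum $S$ we have $v_k\perp T_S(a_k)$. Hence $\ip{v_k}{c_k-a_k}=o(\|c_k-a_k\|)$, and $\eps_A=0$. The same argument applies to $B$.

(iii). Assume $a\ne c$, and put $e=(c-a)/\|c-a\|$ and $f(t)=d(a+te,A)$. This function is Lipschitz and $f(0)=0$. It suffices to show that $f'(t)\le\eps$ at every $t\in(0,\|c-a\|)$ where the derivative exists. If $f(t)=0$, then $f'(t)=0$. Otherwise let $z=a+te$, $a'\in P_A(z)\subset\B_\delta(\bx)$ and $v=(z-a')/f(t)\in N_A(a')$. From $f(t+h)\le\|z+he-a'\|$ we get $f'(t)\le\ip ve$, and
\[
\|c-z\|\ip ve=\ip v{c-a'}-f(t)\le\eps\|c-a'\|-f(t)\le\eps\|c-z\|.\qedhere
\]
\end{proof}

\begin{remark}[related work]
One-sided forms of Whitney's conditions have been used as regularity assumptions in optimization by Davis, Drusvyatskiy and Jiang \cite{DDJ}, and part (ii) rests on the same idea. Unlike the generic transversality theorem \cite[Theorem 7.1]{DIL}, it does not perturb the sets.
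\end{remark}

\section{Characterizations of subtransversality}\label{S4}

In this section we exclude the trivial case in which $A$ and $B$ coincide near $\bx$. Thus $\sr\le1$. Since the sets may have different moduli, we give each its own weight.

\begin{definition}[weighted transversality properties]\label{d:weights}
Let $\alpha_1,\alpha_2\in[0,1]$.
\begin{enumerate}[(i)]
\item The pair is \emph{$(\alpha_1,\alpha_2)$-subtransversal} at $\bx$ if for all $a\in A$ and $b\in B$ near $\bx$ there is $c\in C$ with
\begin{equation}\label{e:w}
\alpha_1\|a-c\|+\alpha_2\|b-c\|\le\|a-b\|.
\end{equation}
\item The pair is \emph{$(\alpha_1,\alpha_2)$-intrinsically transversal} at $\bx$ if for all $a\in A\setminus B$ and $b\in B\setminus A$ near $\bx$,
\[
d(u,N_A(a))\ge\alpha_1\quad\text{or}\quad d(-u,N_B(b))\ge\alpha_2 .
\]
\end{enumerate}
The suprema of the $\alpha\in[0,1]$ for which these properties hold with $\alpha_1=\alpha_2=\alpha$ are denoted by $\sr_\Sigma$ and $\ir$, respectively.
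\end{definition}

The weights $(\alpha,0)$ give the condition in Proposition~\ref{p:known}(i). Equal weights also characterize subtransversality, by the next result.

\begin{theorem}[metric characterization]\label{t:metric}
For arbitrary closed sets,
\[
\frac{\sr}{\sqrt{1+\sr^2}}\le\frac{\sr[G]}{\sqrt2}\le\sr_\Sigma\le\sr .
\]
\end{theorem}

\begin{proof}
The first inequality is in Proposition~\ref{p:known}(ii). For the second, let $0<\alpha<\sr[G]$. Since $s+t\le\sqrt{2(s^2+t^2)}$, condition \eqref{e:w} holds with both weights $\alpha/\sqrt2$. Taking $a\ne b$ shows that $\alpha/\sqrt2\le1$.

For the third, let $0<\alpha<\sr_\Sigma$. For $x$ near $\bx$ take $a\in P_A(x)$ and $b\in P_B(x)$, and put $r=\max\{\|x-a\|,\|x-b\|\}$. If $a=b$, then $d(x,C)\le r$. Otherwise take $c$ from \eqref{e:w}. Ptolemy's inequality gives
\[
\|a-b\|\|x-c\|\le\|x-a\|\|b-c\|+\|x-b\|\|a-c\|\le r\|a-b\|/\alpha .
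\]
In both cases $\alpha\,d(x,C)\le r$.
\end{proof}

Thus the upper bound in Proposition~\ref{p:known}(ii) can be lowered to $\sqrt2\,\sr$, which matches the lower bound asymptotically as $\sr\to0$. We next relate condition (D) to \eqref{e:it}.

\begin{lemma}\label{l:D}
If, for some $\kappa>0$, \eqref{e:it} holds for all distinct $a\in A$ and $b\in B$ near $\bx$, then {\rm(D)} holds. Condition {\rm(D)} implies intrinsic transversality.
\end{lemma}

\begin{proof}
Suppose that (D) fails. Take violating data for $\alpha=\delta=1/k$ and pass to a subsequence. Then $x_k,a_k,b_k\to\bx$ and, for some unit vector $v$,
\[
2v_{1k}\to v,\quad 2v_{2k}\to-v,\quad \frac{x_k-a_k}{\|x_k-a_k\|}\to v,\quad\frac{b_k-x_k}{\|b_k-x_k\|}\to v .
\]
Hence $(b_k-a_k)/(\|x_k-a_k\|+\|b_k-x_k\|)\to v$. So $a_k\ne b_k$ eventually and $u_k\to v$, and the left side of \eqref{e:it} tends to zero.

If intrinsic transversality fails, there are distinct $a_k\in A$, $b_k\in B$ tending to $\bx$, with normals satisfying $v_{1k}-u_k\to0$ and $v_{2k}+u_k\to0$. After moving the points slightly we may assume that these are Fr\'echet normals. Divided by $\|v_{1k}\|+\|v_{2k}\|$, they violate (D) with $x_k=(a_k+b_k)/2$.
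\end{proof}

\begin{theorem}[dual characterizations]\label{t:dual}
Let $\alpha_1,\alpha_2\in(0,1]$, and write $\eps_1=\eps_A$, $\eps_2=\eps_B$ and $\eps=\max\{\eps_1,\eps_2\}$. All properties are taken at $\bx$.
\begin{enumerate}[\rm(i)]
\item \emph{Sufficiency.} An $(\alpha_1,\alpha_2)$-intrinsically transversal pair is $(\alpha_1,\alpha_2)$-subtransversal.
\item \emph{Necessity.} An $(\alpha_1,\alpha_2)$-subtransversal pair with $\alpha_1>\eps_1$ and $\alpha_2>\eps_2$ satisfies {\rm(D)}. It is $(\kappa_1,\kappa_2)$-intrinsically transversal whenever
\[
0<\kappa_i<\kappa_i^*:=\sin(\arcsin\alpha_i-\arcsin\eps_i),\qquad i=1,2 .
\]
\item \emph{Constants.} One always has
\begin{equation}\label{e:main}
\arcsin\sr_\Sigma-\arcsin\eps\le\arcsin\ir\le\arcsin\sr_\Sigma .
\end{equation}
\item \emph{Sharpness.} For any prescribed $\alpha_i\in(0,1)$ and $\eps_i\in[0,\alpha_i]$ there is an $(\alpha_1,\alpha_2)$-subtransversal pair in $\R^2$, with moduli $\eps_1,\eps_2$, that is not $(\kappa_1,\kappa_2)$-intrinsically transversal for any $\kappa_1>\kappa_1^*$ and $\kappa_2>\kappa_2^*$. In particular, if $\eps_i=\alpha_i$ for both $i$, this pair is not intrinsically transversal and violates {\rm(D)}.
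\end{enumerate}
\end{theorem}

\begin{proof}
Write $\theta_i=\arcsin\alpha_i$.

\emph{Assertion} (i). Let $a_0\in A$ and $b_0\in B$ be near $\bx$, and let $\lambda\in[1/2,1)$. Let $(a,b)$ minimize the coercive function
\[
f(a,b)=\|a-b\|+\lambda\alpha_1\|a-a_0\|+\lambda\alpha_2\|b-b_0\|
\]
on $A\times B$. Since $f(a,b)\le\|a_0-b_0\|$, the points $a$ and $b$ are near $\bx$, uniformly in $\lambda$. If $a\notin B$ and $b\notin A$, the first-order optimality conditions give $d(u,N_A(a))\le\lambda\alpha_1$ and $d(-u,N_B(b))\le\lambda\alpha_2$, contrary to the hypothesis. So one of $a$, $b$ lies in $C$. Call it $c$. As $\lambda\alpha_i\le1$, the triangle inequality yields
\[
\lambda\bigl(\alpha_1\|a_0-c\|+\alpha_2\|b_0-c\|\bigr)\le f(a,b)\le\|a_0-b_0\| .
\]
Minimize the left side over $c\in C$ and let $\lambda\uparrow1$.

\emph{Assertion} (ii). Choose $\varphi_i\in(\arcsin\eps_i,\theta_i)$ with $\sin(\theta_i-\varphi_i)\ge\kappa_i$. Let $a\in A$ and $b\in B$ be any distinct points near $\bx$. The point $c$ in \eqref{e:w} is then near $\bx$ too, and
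\[
\alpha_1\|c-a\|+\alpha_2\|c-b\|\le\|a-b\|=\ip u{c-a}+\ip{-u}{c-b}.
\]
Hence either $c\ne a$ and $\ip u{c-a}\ge\alpha_1\|c-a\|$, or $c\ne b$ and $\ip{-u}{c-b}\ge\alpha_2\|c-b\|$. In the first case the angle between $u$ and $c-a$ is at most $\pi/2-\theta_1$. By \eqref{e:sub}, the angle between $c-a$ and any nonzero $v\in N_A(a)$ is at least $\pi/2-\varphi_1$. So the angle between $u$ and $v$ is at least $\theta_1-\varphi_1$, and $d(u,N_A(a))\ge\kappa_1$. In the second case $d(-u,N_B(b))\ge\kappa_2$ in the same way. Condition (D) follows from Lemma~\ref{l:D}.

\emph{Assertion} (iii). Apply (i) and (ii) with equal weights. The first inequality is trivial if $\sr_\Sigma\le\eps$.

\emph{Assertion} (iv). For $0<\theta<\pi/2$ and $0\le\varphi\le\theta$ put $e=(\cos(\theta-\varphi),\sin(\theta-\varphi))$ and
\[
a_k=2^{-k}(1,\tan\theta),\qquad a_k'=a_k-4^{-k}e,\qquad S(\theta,\varphi)=\bigcup_{k\ge1}\bigl([0,a_k']\cup[a_k',a_k]\bigr).
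\]
This set is closed and lies in the sector $\{(x,y):x\ge0,\ y\ge x\tan\theta\}$. If $\varphi=0$, it is a segment. If $\varphi>0$, its $k$th piece meets the line $y=x\tan\theta$ only at $0$ and $a_k$, so near $a_k$ the set coincides with $[a_k',a_k]$. In both cases $v=(\sin(\theta-\varphi),-\cos(\theta-\varphi))$ is a normal at $a_k$, and $\ip v{-a_k}=\|a_k\|\sin\varphi$.

On the other hand, at $a\in(0,a_k']$ the vector $-a$ is tangent. At $a\in(a_k',a_k]$ the vector $-e$ is tangent, and its angle with $-a$ tends to $\varphi$ uniformly as $k\to\infty$. Hence the modulus of $S(\theta,\varphi)$ relative to $\{0\}$ at $0$ is exactly $\sin\varphi$.

Let $A=S(\theta_1,\arcsin\eps_1)$, and let $B$ be the reflection of $S(\theta_2,\arcsin\eps_2)$ in the horizontal axis, with distinguished points $b_k$. Then $C=\{0\}$. Comparing second coordinates gives $\|a-b\|\ge\alpha_1\|a\|+\alpha_2\|b\|$ on $A\times B$. For the points $a_k,b_k$ we have $u=(0,-1)$, and the normals found above give $d(u,N_A(a_k))\le\kappa_1^*$ and $d(-u,N_B(b_k))\le\kappa_2^*$. The claim about (D) follows from Lemma~\ref{l:D}.
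\end{proof}

\begin{remark}[other forms of the threshold]
Taking equal weights and equal moduli in (iv) gives equality in the first estimate of \eqref{e:main}. By Theorem~\ref{t:metric}, both dual conditions hold as soon as $\eps<1$ and $\sr>\eps/\sqrt{1-\eps^2}$. They also hold if $\eps_B=0$ and the pair is $(\alpha,0)$-subtransversal with $\alpha>\eps_A$. Indeed, since $\|b-c\|\le\|a-b\|+\|a-c\|$, such a pair satisfies \eqref{e:w} with weights $(\alpha-t)/(1+t)$ and $t/(1+t)$ for every $t\in(0,\alpha)$.
\end{remark}

\begin{remark}[historical remarks]
The proof of (i) is a weighted version of the usual variational argument for error bounds \cite{Iof}, \cite[Theorem 5.1]{DIL}; compare \cite{Kru18,ABR}. The second statement of Lemma~\ref{l:D} also follows from \cite[Proposition 8]{Kru18}. The mechanism in (ii), that sharp growth and approximate convexity exclude nearby stationary points, is familiar from the analysis of subgradient methods \cite{DDMP,CD}. What Theorem~\ref{t:dual} adds is the exact relation between the constants, for all their values.
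\end{remark}

\subsection{Special cases: super-regular and definable sets}

\begin{corollary}[vanishing moduli]\label{c:zero}
Suppose that $\eps_A=\eps_B=0$. This is so if both sets are super-regular at $\bx$, or if both are definable and $\bx\in C_0$. Then subtransversality, condition {\rm(D)} and intrinsic transversality at $\bx$ are equivalent. Moreover,
\[
\ir=\sr_\Sigma=\sr .
\]
\end{corollary}

\begin{proof}
In view of Proposition~\ref{p:mod}, Lemma~\ref{l:D} and Theorems~\ref{t:metric} and~\ref{t:dual}, only $\sr\le\ir$ remains to be shown. Suppose that $\ir<\sin\psi<\alpha<\sr$, with $\psi\in(0,\pi/2)$. Then there are distinct $a\in A$ and $b\in B$, arbitrarily near $\bx$, with normals
\[
v_1=u+w_1\in N_A(a),\qquad v_2=-u+w_2\in N_B(b),\qquad w_i\perp u,\quad\|w_i\|\le\tan\psi .
\]
Put $r=\|a-b\|/2$, $m=(a+b)/2$, $w=w_1+w_2$ and $x=m+(r\tan\psi)\,w/\|w\|$, with $x=m$ if $w=0$. Then $\|x-a\|=\|x-b\|\le r/\cos\psi$. So some $c\in C$ satisfies $\|x-c\|\le r/(\alpha\cos\psi)$. Using $\|w\|\le2\tan\psi$, we obtain
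\begin{align*}
\ip{v_1}{c-a}+\ip{v_2}{c-b}&=2r+\ip w{c-m}\\
&\ge2r-r\|w\|\Bigl(\frac1{\alpha\cos\psi}-\tan\psi\Bigr)\ge\frac{2r}{\cos^2\psi}\Bigl(1-\frac{\sin\psi}\alpha\Bigr).
\end{align*}
But $\|c-a\|$ and $\|c-b\|$ are $O(r)$ and the moduli vanish, so the left side is at most $o(r)$ as $a,b\to\bx$. This is a contradiction.
\end{proof}

The exceptional set $C\setminus C_0$ cannot be dispensed with.

\begin{example}
In $\R^2$ let $A=\{y(y-2x^2)=0\}$ and $B=\{y(y-3x^2)=0\}$, so that $C$ is the horizontal axis. For $a=(x,2x^2)$ we have $d(a,C)=2x^2$ and $d(a,B)=(1+o(1))x^2$. Hence the pair is subtransversal at $0$. With $b=(x,3x^2)$, both distances in \eqref{e:it} tend to zero as $x\to0$, so the pair is not intrinsically transversal at $0$. Products with $\R^k$ give exceptional sets of codimension one in $C$ in every higher dimension.
\end{example}

\section{Necessary conditions for linear convergence}\label{S5}

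We now ask whether some other method could do without the inequality $\alpha>\eps$. We use the oracle model of Nemirovski and Yudin \cite{NY}.

\begin{definition}[projection methods and their rates]
A \emph{projection method} in $\R^n$ starts from a point $x_0$ and computes $x_{k+1}$ as a Borel function of a random seed, the points $x_0,\dots,x_k$, and the compact sets $P_A(x_i)$, $P_B(x_i)$ for $i\le k$. It \emph{has rate $q$} on $(A,B,\bx)$ if, for every $x_0$ near $\bx$, almost surely $x_k$ converges to some $x_\infty\in C$ and $\limsup_k\|x_k-x_\infty\|^{1/k}\le q$.

For $\alpha\in(0,1)$ and $\eps\in[0,1]$, let $\mathcal F_n(\alpha,\eps)$ be the class of triples $(A,B,\bx)$ in $\R^n$ such that $B$ is convex, the pair is $(\alpha,0)$-subtransversal at $\bx$, and \eqref{e:sub} holds for some $\delta>0$. Let $\rho_n(\alpha,\eps)$ be the infimum of the $q$ for which a single method has rate $q$ on the whole class.
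\end{definition}

Memory and arithmetic are unrestricted, and the method may depend on $n$, $\alpha$ and $\eps$. Relaxed, averaged and extrapolated projections are covered, as is the Douglas--Rachford algorithm, by listing their auxiliary points among the $x_k$. For $\eps=1$ no regularity of $A$ is assumed.

\begin{theorem}[threshold for dimension-free linear convergence]\label{t:rate}\leavevmode
\begin{enumerate}[\rm(i)]
\item Let $\alpha>\min\{\eps,1/\sqrt2\}$. On every triple in $\mathcal F_n(\alpha,\eps)$, alternating projections converges locally to a point of $C$ with R-linear rate $q<1$ per cycle, where one may take
\[
q=\cos(\arcsin\alpha-\arcsin\eps)\ \text{ if }\alpha>\eps,\qquad q=\frac{\sqrt{1-\alpha^2}}\alpha\ \text{ if }\alpha>\frac1{\sqrt2}.
\]
Hence $\rho_n(\alpha,\eps)\le\sqrt q$ for all $n$.
\item For all $\alpha$ and $\eps$ one has $\rho_n(\alpha,\eps)\le2^{-1/N}$, where $N=(1+12/\alpha)^n$.
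\item Let $\alpha<\min\{\eps,1/\sqrt2\}$. There are $K,\gamma>0$, depending only on $\alpha$ and $\eps$, with the following property. For every $n\ge2$ and every projection method in $\R^n$ there is a triple in $\mathcal F_n(\alpha,\eps)$, with $B$ a hyperplane and $C=\{\bx\}$, such that for almost every $x_0\in\R^n$, almost surely,
\begin{equation}\label{e:slow}
\liminf_{k\to\infty}\|x_k-\bx\|^{1/k}\ge1-Ke^{-\gamma n}.
\end{equation}
Hence $\rho_n(\alpha,\eps)\ge1-Ke^{-\gamma n}$.
\end{enumerate}
\end{theorem}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{t:rate}\,{\rm(i)} and {\rm(ii)}]
\emph{Assertion} (i). Let $a\in A\setminus B$ be near $\bx$. Put $b=P_B(a)$ and $r=\|a-b\|$, and take $c\in P_C(a)$. Then $r\le\|c-a\|\le r/\alpha$. By convexity of $B$,
\[
\ip{b-a}{c-a}\ge r^2\ge\alpha r\|c-a\| .
\]
This gives $d(b,A)^2\le\|b-c\|^2\le\|c-a\|^2-r^2\le(\alpha^{-2}-1)r^2$.

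If $\alpha>\eps$, write $\alpha=\sin\theta$ and $\eps=\sin\varphi$ with $0\le\varphi<\theta<\pi/2$. Let $z\in[a,c]$ be at distance $\ell=r(\sin\theta-\cos\theta\tan\varphi)\in(0,r]$ from $a$. Then
\[
\|b-z\|^2\le r^2-2r\ell\sin\theta+\ell^2=r^2\cos^2\theta/\cos^2\varphi .
\]
By Proposition~\ref{p:mod}(iii),
\[
d(b,A)\le r\frac{\cos\theta}{\cos\varphi}+\ell\sin\varphi=r\cos(\theta-\varphi).
\]
So, for either value of $q$, every $a_+\in P_A(b)$ satisfies $d(a_+,B)\le q\,d(a,B)$ and $\|a_+-a\|\le2d(a,B)$. By induction, a sequence started close enough to $\bx$ stays where these estimates hold, and it converges to a point of $C$ with R-linear rate $q$.

\emph{Assertion} (ii). Put $f=\max\{d(\cdot,A),d(\cdot,B)\}$. For $y$ near $\bx$ and $a\in P_A(y)$ we have
\[
f(y)\le d(y,C)\le\|y-a\|+d(a,B)/\alpha\le3f(y)/\alpha .
\]
By the usual volume bound, the closed ball of radius $3/\alpha$ about the origin has a $\frac12$-net $\mathcal N$ with at most $N$ points. Query the points of $y+f(y)\mathcal N$ and replace $y$ by one at which $f$ is least. One of these points is within $f(y)/2$ of $C$, so $f$ is at least halved. All of them are within $3f(y)/\alpha$ of $y$. Repeating this step gives the stated rate.
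\end{proof}

\subsection{A family of hard feasibility problems}

From now on $\alpha<\min\{\eps,1/\sqrt2\}$. Fix $p\in(0,1)$, $p'$ and $\eps'$ with
\[
\frac\alpha{\sqrt{1-\alpha^2}}<p'<p,\qquad\frac p{\sqrt{1+p^2}}<\eps'<\eps .
\]
Write $\R^n=Z\times\R$, where $Z=\R^{n-1}$, and let $B=Z\times\{0\}$. The set $A$ will be a deformation of the double cone $\{(z,s):s^2\ge p^2\|z\|^2\}$. The next lemma moves the apex from $0$ to a unit vector $w$ in such a way that $w$ cannot be seen from a slab around $w^\perp$.

\begin{lemma}[one scale]\label{l:block}
There are $\tau\in(0,1/2)$ and $\nu\in(0,1)$ such that the following holds for all large $L\ge2$, with $\tau$, $\nu$ and the lower bound on $L$ independent of $n$. There are continuous functions $\Psi_0:Z\to[0,\infty)$ and $\Psi_w:Z\to[0,\infty)$, one for each unit vector $w\in Z$, such that:
\begin{enumerate}[\rm(a)]
\item $\Psi_w(z)=\Psi_0(z)=p^2\|z\|^2$ if $\|z\|\ge2L$, and $\Psi_w(z)=p^2\|z-w\|^2$ if $\|z-w\|\le\tau$;
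\item $\Psi_w(z)=\Psi_0(z)$ if $|\ip zw|\le\tau$;
\item $\Psi_w+\nu\|\cdot\|^2$ is convex;
\item $\Psi_w(z)\ge p'^2\|z-w\|^2$ for all $z$;
\item $\Psi_w(z)+\frac12\Psi_w'(z;w-z)\le\eps'\sqrt{\Psi_w(z)\bigl(\Psi_w(z)+\|z-w\|^2\bigr)}$ for all $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a profile in one variable.} Let $\mu=2p^2/(1+p^2)\in(p^2,1)$. For $\tau\ge0$ put
\[
\psi_1(t)=p^2(1-t)^2,\qquad\psi_2(t)=p^2(1+2\tau+t^2)-(p^2+\mu)[t-\tau]_+^2 .
\]
Since $\psi_2-\psi_1=2p^2(t+\tau)-(p^2+\mu)[t-\tau]_+^2$, the set where $\psi_2\ge\psi_1$ is an interval $J_\tau=[-\tau,t_\tau]$ containing $[-\tau,\tau]$. As $\tau\downarrow0$ we have $t_\tau\to t_0=2p^2/(p^2+\mu)<1$. Consider
\[
R_\tau(t)=\frac{\psi_2(t)+\frac12(1-t)\psi_2'(t)}{\sqrt{\psi_2(t)\bigl(\psi_2(t)+(1-t)^2\bigr)}} .
\]
Let $\tau=0$ and $t\in[0,t_0]$. Then $\psi_2(t)=p^2-\mu t^2\ge\psi_1(t)>0$. The numerator equals $p^2(1-\vartheta)$, where $\vartheta=\mu t/p^2=2t/(1+p^2)$, and so is nonpositive if $\vartheta\ge1$. If $\vartheta<1$ we use
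\[
\psi_2(t)=p^2(1-\vartheta t)\ge p^2(1-\vartheta),\qquad\psi_2(t)+(1-t)^2\ge1+p^2-2t=(1+p^2)(1-\vartheta).
\]
It follows that $R_0\le p/\sqrt{1+p^2}<\eps'$ on $J_0$. Both $\psi_2$ and $\psi_2'$ are jointly continuous in $(\tau,t)$. We can therefore fix $\tau\in(0,1/2)$ so that
\begin{equation}\label{e:R}
t_\tau<1-\tau\qquad\text{and}\qquad R_\tau\le\eps'\ \text{ on }J_\tau .
\end{equation}
Put $\psi=\max\{\psi_1,\psi_2\}$ and $h(t)=\psi(t)-p^2t^2$. Then $h=p^2(1+2\tau)$ on $[-\tau,\tau]$ and $h(t)=p^2(1-2t)$ outside $J_\tau$. The function $h$ is Lipschitz on $\R$, and $h(t)+(p^2+\mu)t^2$ is a maximum of two convex functions.

\emph{Step 2: the definition, and properties} (a)--(c). Fix a smooth $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Put $\chi(z)=\chi_0(\|z\|^2/L^2)$ and
\[
\Psi_w(z)=p^2\|z\|^2+\chi(z)\,h(\ip zw),\qquad\Psi_0(z)=p^2\|z\|^2+p^2(1+2\tau)\chi(z).
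\]
Properties (a) and (b) follow from Step 1. Below, $t=\ip zw$, and the constants in $O(\cdot)$ are independent of $L$, $n$ and $w$. We have $\|\nabla\chi\|=O(1/L)$ and, in the operator norm, $\|\nabla^2\chi\|=O(1/L^2)$. Also $h(t)=O(L)$ on the support of $\chi$.

Replace $h$ for the moment by a mollification. This preserves the Lipschitz constant and gives $h''\ge-2(p^2+\mu)$. The Hessian of the resulting function is
\[
2p^2I+\chi h''\,ww^\top+h'\,(\nabla\chi\,w^\top+w\,\nabla\chi^\top)+h\,\nabla^2\chi\ \succeq\ -\bigl(2\mu+O(1/L)\bigr)I .
\]
Removing the mollification by a passage to the limit gives (c), with $\nu=(1+\mu)/2$, for large $L$.

\emph{Step 3: properties} (d) \emph{and} (e). If $\|z\|<L$, then $\Psi_w(z)=\psi(t)+p^2\|z-tw\|^2$, and (d) follows from $\psi\ge\psi_1$. The second summand contributes zero to the left side of (e). That side therefore equals the maximum of $\psi_i(t)+\frac12(1-t)\psi_i'(t)$ over the indices with $\psi_i(t)=\psi(t)$. For $i=1$ this expression vanishes. For $i=2$ it is bounded by the right side of (e), by \eqref{e:R} and the inequalities $\psi_2(t)\le\Psi_w(z)$ and $|1-t|\le\|z-w\|$.

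If $\|z\|\ge L$, write $\Psi_w(z)=p^2\|z-w\|^2+E(z)$. The function $E(z)=\chi(z)h(t)-p^2(1-2t)$ has Lipschitz constant $O(1)$ on $Z$, and $E(0)=O(1)$. Since $\|z-w\|\ge\|z\|/2\ge L/2$, both $E(z)$ and $E'(z;w-z)$ are $O(1/L)\|z-w\|^2$. This gives (d) for large $L$. The left side of (e) equals $E(z)+\frac12E'(z;w-z)$, and the right side is at least $\eps'p'\|z-w\|^2$. So (e) also holds for large $L$.
\end{proof}

We repeat this deformation on a sequence of scales. Fix $L$ as in Lemma~\ref{l:block}, so large that
\begin{equation}\label{e:L}
\frac{p'}{1+1/L}\ge\frac\alpha{\sqrt{1-\alpha^2}},\qquad\frac{\eps'+1/L}{1-1/L}\le\eps ,
\end{equation}
and put $\lambda=\tau/(3L)$. Given unit vectors $w_0,w_1,\dots$ in $Z$, let
\[
c_0=0,\qquad c_{j+1}=c_j+\lambda^jw_j,\qquad c_\infty=\lim_jc_j .
\]
Let $Q_j$ be the closed ball of radius $2L\lambda^j$ about $c_j$. Let $D_0=Z$, and for $j\ge1$ let $D_j$ be the open ball of radius $3L\lambda^j=\tau\lambda^{j-1}$ about $c_j$. Then $D_{j+1}\subset Q_j\subset D_j$ and $\bigcap_jD_j=\{c_\infty\}$. For $v\in\{0,w_j\}$ the function
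\[
\Delta_j^v(z)=\lambda^{2j}\Psi_v\bigl((z-c_j)/\lambda^j\bigr)-p^2\|z-c_j\|^2
\]
vanishes outside $Q_j$ and is bounded by a constant times $\lambda^{2j}$. Hence the functions
\[
\Phi_j=p^2\|\cdot\|^2+\sum_{i<j}\Delta_i^{w_i}
\]
converge uniformly to a continuous function $\Phi$. Define
\[
A=\{(z,s):s^2\ge\Phi(z)\},\qquad\bx=(c_\infty,0).
\]

\begin{lemma}[all scales]\label{l:glue}
The function $\Phi$ is nonnegative and $\Phi+\nu\|\cdot\|^2$ is convex. Moreover, $A\cap B=\{\bx\}$ and $(A,B,\bx)\in\mathcal F_n(\alpha,\eps)$.
\end{lemma}

\begin{proof}
Induction using Lemma~\ref{l:block}(a) shows that, on $D_j$,
\begin{equation}\label{e:ind}
\Phi_j(z)=p^2\|z-c_j\|^2,\qquad\Phi_{j+1}(z)=\lambda^{2j}\Psi_{w_j}\bigl((z-c_j)/\lambda^j\bigr).
\end{equation}
In particular $\Phi(c_\infty)=0$. The open sets $D_j$ and $Z\setminus Q_j$ cover $Z$, and $\Phi_{j+1}=\Phi_j$ on the second. Convexity is a local property, so (c) shows by induction that each $\Phi_j+\nu\|\cdot\|^2$ is convex. The same then holds for $\Phi$.

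Every $z\ne c_\infty$ lies in some $D_j\setminus D_{j+1}$. The summands with $i>j$ vanish outside $Q_{j+1}$, so $\Phi=\Phi_{j+1}$ near $z$. Also
\begin{equation}\label{e:near}
\|c_\infty-c_{j+1}\|\le2\lambda^{j+1}\le\|z-c_{j+1}\|/L .
\end{equation}
By (d), \eqref{e:ind}, \eqref{e:near} and \eqref{e:L}, we have $\Phi(z)>0$ and
\[
g(z):=\sqrt{\Phi(z)}\ge p'\|z-c_{j+1}\|\ge\frac\alpha{\sqrt{1-\alpha^2}}\|z-c_\infty\| .
\]
Consequently $A\cap B=\{\bx\}$, and $d(a,B)=|s|\ge\alpha\|a-\bx\|$ for all $a=(z,s)\in A$.

It remains to check \eqref{e:sub} for Fr\'echet normals $v$ at boundary points $a\ne\bx$ of $A$. By symmetry we may assume that $a=(z,g(z))$ with $z\in D_j\setminus D_{j+1}$. Put $x'=(c_{j+1},0)$ and $\xi=\eps'\|a-x'\|$. Rescaling (e) and dividing by $g(z)$ gives
\[
g'(z;c_{j+1}-z)\le\xi-g(z).
\]
So the vector $(c_{j+1}-z,\,\xi-g(z))=x'-a+(0,\xi)$ is tangent at $a$ to the epigraph of $g$, which is contained in $A$. Hence $\ip v{x'-a}\le\xi\|v\|$. By \eqref{e:near} and \eqref{e:L},
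\[
\ip v{\bx-a}\le(\eps'+1/L)\|v\|\|x'-a\|\le\eps\|v\|\|\bx-a\| .\qedhere
\]
\end{proof}

A projection depends on the whole of $A$, so it might reveal $w_j$ even when the query point lies in the slab. The inequality $\nu<1$ limits what it can reveal. Define the compact sets
\[
H_j=\{z\in Q_j:|\ip{z-c_j}{w_j}|\ge\tau\lambda^j\}.
\]
Since $\tau<1/2$, we have $D_{j+1}\subset H_j$.

\begin{lemma}[information in a projection]\label{l:hide}
For each $j\ge0$ and $x\in\R^n$ there are a point $z_j(x)\in Z$ and a nonempty finite set $\Pi_j(x)\subset\R^n$, depending only on $x$ and $w_0,\dots,w_{j-1}$, such that
\[
z_j(x)\notin H_j\quad\Longrightarrow\quad P_A(x)=\Pi_j(x)\ \text{ and }\ \|x-\bx\|\ge\lambda^{j+1}.
\]
\end{lemma}

\begin{proof}
Let $x=(y,s)$, and put $\Gamma(r)=[\sqrt r-|s|]_+^2$ for $r\ge0$. A point $(z,s')$ belongs to $P_A(x)$ exactly when $z$ minimizes
\[
F(z)=\|z-y\|^2+\Gamma(\Phi(z))
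\]
and $s'$ is nearest to $s$ subject to $s'^2\ge\Phi(z)$. For $r>0$ the derivative $\Gamma'(r)=[1-|s|/\sqrt r]_+$ is nondecreasing, with values in $[0,1]$. So $\Gamma$ is a supremum of affine functions with slopes in $[0,1]$. By Lemma~\ref{l:glue}, $\Gamma\circ\Phi+\nu\|\cdot\|^2$ is convex. As $\nu<1$, the function $F$ is strongly convex.

Let $\widetilde\Phi_j=\Phi_j+\Delta_j^0$. This function depends only on $w_0,\dots,w_{j-1}$. It is continuous and nonnegative, since it is a rescaled copy of $\Psi_0$ on $D_j$ and equals $\Phi$ elsewhere. Let $z_j(x)$ be the lexicographically least minimizer of $\|z-y\|^2+\Gamma(\widetilde\Phi_j(z))$. Let $\Pi_j(x)$ consist of the points $(z_j(x),s')$ with $s'$ nearest to $s$ subject to $s'^2\ge\widetilde\Phi_j(z_j(x))$.

By Lemma~\ref{l:block}(a), (b) and the inclusion $D_{j+1}\subset H_j$, we have $\Phi=\widetilde\Phi_j$ on the open set $Z\setminus H_j$. If $z_j(x)\notin H_j$, then $z_j(x)$ is a local minimizer of $F$, hence its only global minimizer. Thus $P_A(x)=\Pi_j(x)$. In this case $z_j(x)\notin D_{j+1}$, and for $a\in P_A(x)$,
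\[
2\|x-\bx\|\ge\|a-\bx\|\ge\|z_j(x)-c_\infty\|\ge(3L-2)\lambda^{j+1}\ge2\lambda^{j+1}.\qedhere
\]
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{t:rate}\,{\rm(iii)}]
Choose the $w_j$ independently and uniformly from $(n-1)^{-1/2}\{-1,1\}^{n-1}$. Hoeffding's inequality \cite{Hoe} states that $\mathbb P(|\ip\zeta{w_j}|\ge\tau)\le2\exp(-(n-1)\tau^2/(2\|\zeta\|^2))$ for fixed $\zeta\ne0$. So, for any point $z$ determined by $w_0,\dots,w_{j-1}$,
\begin{equation}\label{e:eta}
\mathbb P(z\in H_j\mid w_0,\dots,w_{j-1})\le\eta:=2\exp\Bigl(-\frac{(n-1)\tau^2}{8L^2}\Bigr).
\end{equation}
We prove \eqref{e:slow} with right side $1-8e\eta\ln(1/\lambda)$, which has the required form. Put $M=\lfloor1/(4e\eta)\rfloor$. If $M=0$, this right side is negative. We may thus assume that $M\ge1$, and then $1/M\le8e\eta$.

Fix $x_0$ and the seed, so that the method is deterministic. Define levels by $\ell_{-1}=0$ and
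\[
\ell_k=\min\{j\ge\ell_{k-1}:z_j(x_k)\notin H_j\},\qquad\min\emptyset=\infty .
\]
By Lemma~\ref{l:hide}, whenever $\ell_k$ is finite,
\begin{equation}\label{e:level}
P_A(x_k)=\Pi_{\ell_k}(x_k),\qquad\|x_k-\bx\|\ge\lambda^{\ell_k+1}.
\end{equation}
Let $T_j=\min\{k\ge0:\ell_k>j\}$. If $T_j$ is finite, then $\ell_{T_j-1}\le j<\ell_{T_j}$, and therefore $z_j(x_{T_j})\in H_j$.

Fix integers $0\le k_0\le\dots\le k_{m-1}$, and let $\Omega$ be the event that $T_j=k_j$ for all $j<m$. We claim that $\mathbb P(\Omega)\le\eta^m$. Put $l(k)=\#\{i<m:k_i\le k\}$. Let $y_0=x_0,y_1,\dots$ be the points that the method generates when it is given $\Pi_{l(k)}(y_k)$ in place of $P_A(y_k)$. For $k<k_j$ we have $l(k)\le j$, so $y_{k_j}$ depends only on $w_0,\dots,w_{j-1}$. On $\Omega$ we have $\ell_k=l(k)$ for $k<k_{m-1}$. Induction with \eqref{e:level} then gives $x_k=y_k$ on $\Omega$ for $k\le k_{m-1}$. Hence
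\[
\Omega\subset\bigcap_{j<m}\{z_j(y_{k_j})\in H_j\}.
\]
The $j$th event on the right depends only on $w_0,\dots,w_j$, and \eqref{e:eta} applies to it. Successive conditioning proves the claim.

The number of such sequences with $k_{m-1}<Mm$ is $\binom{Mm+m-1}m\le(2eM)^m$. Therefore
\[
\mathbb P(\ell_{Mm-1}\ge m)\le(2eM\eta)^m\le2^{-m}.
\]
By the Borel--Cantelli lemma, almost surely $\ell_{Mm-1}<m$ for all large $m$. Taking $m=\lfloor k/M\rfloor+1$ gives $\ell_k\le k/M$ for all large $k$. By \eqref{e:level}, almost surely
\[
\liminf_k\|x_k-\bx\|^{1/k}\ge\lambda^{1/M}\ge1-\frac{\ln(1/\lambda)}M\ge1-8e\eta\ln(1/\lambda).
\]

This holds for each fixed $x_0$ and seed. The function $\Phi$, in the uniform norm, and the point $\bx$ depend continuously on the sequence $(w_j)$ in the product topology. By strong convexity the minimizer of $F$ is continuous in $(w_j)$ and $x$, so $P_A(x)$ is a Borel function of these data. Fubini's theorem therefore applies: for almost every sequence $(w_j)$, the estimate holds for almost every $x_0$ and almost every seed. Any such sequence gives the required triple, by Lemma~\ref{l:glue}. Every neighborhood of $\bx$ contains such starting points, which proves the bound on $\rho_n$.
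\end{proof}

\begin{remark}[related lower bounds]
Hiding a random direction by concentration of measure is a standard device. Closest to our use are the lower bounds of Singer and Vondr\'ak \cite{SV} and of Li and Risteski \cite{LR} for approximately convex functions given by their values. Lower bounds for proximal oracles of convex functions appear in \cite{WS}. The new elements here are the profile in Lemma~\ref{l:block}, which keeps the direction hidden from exact projections all the way up to the threshold, and the nesting of scales, which turns this into a bound on the local rate.
\end{remark}

\begin{remark}[two nonconvex sets]\label{r:two}
Consider the $(\alpha,\alpha)$-subtransversal pairs with both moduli at most $\eps$, where $\eps\le1/\sqrt2$. If $\alpha>\eps$, Theorem~\ref{t:dual}(ii) and Proposition~\ref{p:known}(iv) give a linear rate for alternating projections that depends only on $\alpha$ and $\eps$. If $\alpha<\eps/2$, apply Theorem~\ref{t:rate}(iii) with $2\alpha$ in place of $\alpha$. In the resulting pair, the angle at $\bx$ between points $a\in A$ and $b\in B$ is at least $\arcsin2\alpha$. Thus $\|a-b\|\ge2\alpha\max\{\|a-\bx\|,\|b-\bx\|\}$, and the pair belongs to the class. For this class we have therefore located the algorithmic threshold only within a factor of two.
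\end{remark}

\section{Conclusion}

The dual conditions of \cite[Theorem 4(ii), (iii)]{KLT} are necessary for subtransversality once its constants exceed the moduli of elemental subregularity, and this strict inequality cannot be relaxed. With one convex set, the same comparison, capped at $1/\sqrt2$, decides whether any projection method has a local linear rate independent of the dimension. Two questions remain open. What is the optimal rate on the boundary $\alpha=\min\{\eps,1/\sqrt2\}$? And where in the interval $[\eps/2,\eps]$ of Remark~\ref{r:two} is the threshold for two nonconvex sets?

\end{document}
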